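# Three Bins Suffice: A Proof of the Binning Phenomenon for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks often fit a real-valued target better when it is cut into bins and learned with the cross-entropy loss. Stewart et al. (2023) conjectured a cause: under the square loss the features gather at a few points and training stalls, whereas under the cross-entropy they spread out. We prove this for the population loss of two-layer ReLU networks on one-dimensional data.

With three or more bins and almost every analytic target, every local minimum with $m$ kinks in the domain has excess risk within a factor $1+o(1)$ of the global minimum, which is of order $m^{-4}$. Its kinks follow an explicit density. For periodic inputs, gradient flow with an arbitrarily small penalty attains this risk at finite width, from almost every initialization whose output weights are smaller than its input weights. In contrast, on an open set of targets, the square loss under-fits at every width from small initializations. The landscape result is false with two bins.

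## 1 INTRODUCTION

Many regression tasks are solved in practice by discretizing the label and training a classifier. Examples include image generation (van den Oord et al., 2016) and value estimation in reinforcement learning (Farebrother et al., 2024). A common variant, the histogram loss, blurs the label with a Gaussian before binning it (Imani and White, 2018). Experiments suggest that its benefit comes from easier optimization (Imani et al., 2024).

Stewart et al. (2023) call this benefit the *binning phenomenon*. For one-dimensional data, they give optimal supports for two minimum-norm problems, and show that the support for regression can be much sparser than the one for classification. They also observe that a very wide regression network stacks its neurons on a few kinks and misses part of the target, while a narrower classifier does not. They leave the link between features and optimization as an open problem.

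Existing theory does not supply this link. Global convergence theorems in the mean-field regime (Chizat and Bach, 2018; Petit et al., 2026) concern infinite width and treat both losses alike. Joshi et al. (2024) show that the loss affects the cost of finding relevant coordinates in high dimension, an effect which is absent in dimension one.

For scalar outputs, the obstacles are well documented. Duplicating a neuron can preserve a bad local minimum (Fukumizu and Amari, 2000), and such minima occur for ReLU population losses at arbitrary width (Zimmermann et al., 2026; Huang et al., 2026). Small initializations align the neurons (Maennel et al., 2018), which can lead to under-fitting at any width (Boursier and Flammarion, 2025).

For vector outputs, Fukumizu et al. (2019) show that duplication creates a saddle, provided that a certain matrix is non-zero. This is our starting point, but it says nothing about the quality of the remaining minima. Approximation theory describes the *best* free-knot splines (Barrow and Smith, 1978), and gives their eventual uniqueness for scalar targets with positive second derivative (Barrow et al., 1978). We are not aware of an earlier result which controls all local minima for generic targets of arbitrary shape.

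### 1.1 Contributions

- With $k\ge3$ bins and almost every target, no two neurons share a kink at a local minimum. Every local minimum is asymptotically global, and we identify the limiting density of its kinks (Theorem 4.1).
- Gradient flow on both layers reaches this risk at a finite width which does not depend on the initialization (Theorem 4.2).
- We give a checkable condition on the target under which gradient flow on the square loss under-fits at every width. We also show that bad local minima persist with two bins (Theorem 5.1).

Together these results prove the binning phenomenon in this setting (Corollary 5.2).

### 1.2 Limitations

We consider two layers, one-dimensional inputs, population losses, and noisy or blurred labels. The width required depends on the target, and we bound neither it nor the training time.

On an interval, a kink can leave the domain and its neuron is then lost. Our landscape theorem therefore counts only kinks inside the domain, and our dynamical theorems are stated for periodic inputs. The penalty serves only to keep trajectories bounded. Without it, Theorem 4.2 covers the bounded trajectories.

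### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $[g]_c=g(c^+)-g(c^-)$ for a jump. Logits and output weights lie in $V=\{z\in\mathbb R^k:\sum_lz_l=0\}$, which has dimension $d=k-1$.

A *second-order critical point* has zero gradient and positive semi-definite Hessian. Every local minimum of a $C^2$ function is one. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on the target and the binning.

## 2 BINNING A REGRESSION TASK

The input $x$ is uniform on a domain $X$. The label is $y=f(x)+\tau\xi$, where $\tau>0$ and $\xi$ is standard Gaussian. Thresholds $-\infty=t_0<t_1<\dots<t_k=\infty$ define $k$ bins. Bin $l$ has probability $q_l(f(x))$, where
$$q_l(y)=\mathbb P(t_{l-1}<y+\tau\xi\le t_l).$$
Up to a constant factor, the excess risks of a predictor $Z$ are
$$L_{reg}=\frac12\int_X(Z-f)^2dx,\qquad L_{class}=\int_X\mathrm{KL}\big(q(f)\,\big\|\,\mathrm{softmax}(Z)\big)\,dx .$$
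The second is also the excess histogram loss for noiseless labels.

Given bin values $y_1<\dots<y_k$, the classifier predicts $\sum_ly_l\,\mathrm{softmax}(Z)_l$. By Pinsker's inequality, this lies within $C\sqrt{L_{class}}$ of $\mu\circ f$ in $L^2$, where $\mu=\sum_ly_lq_l$. The function $\mu$ is known and $\mu'>0$. Clipping the prediction and applying $\mu^{-1}$ therefore recovers $f$ at the same rate.

**Generic targets.** A property holds for *almost every target* if, for every analytic $\pi$-periodic $f_0$ and every $\epsilon>0$, it holds with probability one for
$$f(x)=f_0(x)+\epsilon\sum_{n\ge0}2^{-n}(\xi_n\cos2nx+\xi_n'\sin2nx),$$
where $\xi_n,\xi'_n$ are independent standard Gaussians. Such an $f$ is almost surely analytic. On both domains below, the functions $f_0$ are uniformly dense among continuous functions.

## 3 NEURAL NETWORKS

### 3.1 Two Input Domains

**Interval.** Let $X=[-1,1]$ and $\kappa=0$. The network has a trainable affine skip connection:
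$$Z(x)=b_0+b_0'x+\sum_{j=1}^mb_j(a_{j,1}x+a_{j,2})_+ .$$

**Circle.** Let $X=\mathbb R/\pi\mathbb Z$ and $\kappa=1$. The input is an orientation, represented by either of $\pm u$, where $u=(\cos x,\sin x)$. The network is averaged over the two:
$$Z(x)=\frac12\sum_{j=1}^mb_j\big((a_j\cdot u)_++(-a_j\cdot u)_+\big).$$

Let $\Theta_m$ be the open set of parameters for which all $m$ neurons have a kink in the interior of $X$. On the circle this just means $a_j\ne0$. On the interval, any other neuron is affine and can be absorbed in the skip connection.

### 3.2 Re-parameterization

Let $S(t)=t$ if $\kappa=0$ and $S(t)=\sin t$ if $\kappa=1$. Put $\phi_c(x)=\frac12|S(x-c)|$, so that $\phi_c''+\kappa\phi_c=\delta_c$. Following Stewart et al. (2023), we describe a neuron by its kink $c_j$ and a weight $w_j$. The weight is $|a_{j,1}|b_j$ on the interval and $|a_j|b_j$ on the circle. Then
$$Z=\sum_jw_j\phi_{c_j}\qquad(\text{plus an affine function on the interval}).$$
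This change of variables is an analytic submersion on $\Theta_m$. It therefore preserves critical and second-order critical points.

We call a function *flat* if it solves $g''+\kappa g=0$. A *spline* is a continuous function with finitely many flat pieces. The networks with given kinks are exactly the splines with those kinks.

### 3.3 Gradient Flow

We train the original parameters $\theta=(a_j,b_j)_j$ by
$$\dot\theta=-\nabla L_\lambda(\theta),\qquad L_\lambda=L+\frac\lambda2\sum_j|w_j|^2,\tag{1}$$
where $L$ is either loss. On the circle the penalty is the squared $\ell_2$ path norm (Neyshabur et al., 2015).

We initialize in $\Omega_m=\{\theta:|b_j|<|a_j|\text{ for all }j\}$. By scale invariance, the flow conserves $\Delta_j=|a_j|^2-|b_j|^2$, so it stays in $\Omega_m$.

## 4 OPTIMAL FEATURES FOR CLASSIFICATION

In this section $k\ge3$ and $L=L_{class}$. Let $\zeta(y)$ be the projection of $\log q(y)$ on $V$, so that $z^*=\zeta\circ f$ is the Bayes logit. Let $A(x)=\mathrm{diag}(q)-qq^T$, evaluated at $f(x)$, which is positive definite on $V$. Define
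$$v=(z^*)''+\kappa z^*,\qquad\gamma=v^TAv,\qquad\Gamma=\int_X\gamma^{1/5}dx,\qquad L_m^*=\inf_{\Theta_m}L .$$

**Theorem 4.1.** *On either domain, the following holds for almost every target.*

1. *For every $m$, each second-order critical point of $L$ in $\Theta_m$ has $m$ distinct kinks.*
2. *We have $\gamma>0$ on $X$. As $m\to\infty$, uniformly over the second-order critical points $\theta\in\Theta_m$,*
$$L(\theta)=(1+o(1))\,L_m^*=(1+o(1))\,\frac{\Gamma^5}{1440\,m^4},$$
*and $\frac1m\sum_j\delta_{c_j}$ converges weakly to the density $\gamma^{1/5}/\Gamma$.*

**Theorem 4.2.** *On the circle, for almost every target and every $\varepsilon>0$, there is an $m_0$ with the following property. For each $m\ge m_0$ there is $\lambda_m\in(0,1]$ such that, for $0<\lambda\le\lambda_m$ and Lebesgue-almost every $\theta(0)\in\Omega_m$, the flow (1) converges and*
$$\lim_{t\to\infty}L(\theta(t))\le(1+\varepsilon)L_m^* .$$
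*For $\lambda=0$, the same holds for almost every initialization whose trajectory is bounded.*

**Remark:** The width $m_0$ does not depend on the initialization. The initial weights may be arbitrarily small, and all kinks may start in an arbitrarily short arc. The infimum $L^*_m$ is attained on both domains (Appendix E), so second-order critical points exist.

### 4.1 An Outline for the Proof of Theorem 4.1

1. A shared kink imposes $k-2$ more equations than there are unknowns. For almost every target it therefore does not occur (Section 4.2).
2. Every critical point has a Hamiltonian $H$ which is continuous in $x$ (Section 4.3).
   - (a) Where kinks are dense, $|H|$ is comparable to the fourth power of their spacing.
   - (b) A Grönwall argument then shows that a dense region can only end abruptly.
   - (c) An abrupt end is again overdetermined, so the kinks are dense everywhere.
3. At scale $1/m$, the only possible configuration is a uniform mesh. The equation for $H$ then determines the density (Appendix D).

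### 4.2 The Dual Function and Shared Kinks

Write $e=Z-z^*$. Then $L=\int_X\ell(x,e(x))\,dx$, where
$$\ell(x,e)=\log\sum_lq_l\exp(e_l)-q\cdot e,\qquad q=q(f(x)).$$
The function $\ell$ is smooth and strictly convex in $e\in V$. It equals $\frac12e^TAe+O(|e|^3)$, and it satisfies
$$C^{-1}\ell\le\min(|e|,|e|^2)\le C\ell,\qquad|\nabla_e\ell|\le C\min(1,|e|),\qquad|\partial_x\ell|\le C\ell .$$

Define the residual $r(x)=\nabla_e\ell(x,e(x))=\mathrm{softmax}(Z(x))-q(f(x))$ and the dual function
$$R(c)=\int_Xr\,\phi_c\,dx,\qquad\text{so that}\qquad R''+\kappa R=r .$$
We have $\partial_{w_j}L=R(c_j)$ and $\partial_{c_j}L=w_j\cdot R'(c_j)$. Since $r$ is continuous, these are $C^1$ in the parameters, so $L$ is $C^2$ even where kinks coincide.

At a critical point of $L_\lambda$,
$$R(c_j)=-\lambda w_j,\qquad w_j\cdot R'(c_j)=0 .\tag{2}$$
On the interval, the skip connection also gives $R=R'=0$ at $\pm1$. By convexity, **a critical point minimizes $L_\lambda$ among networks with the same kinks**.

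Call a spline on a compact interval, or on the circle, *stationary* if $R''+\kappa R=r$ has a $C^1$ solution such that:

- $R(c)=0$ and $[Z']_c\cdot R'(c)=0$ at each kink $c$;
- $R=R'=0$ at the endpoints, if there are any.

**Lemma 4.3.** *For almost every target:*

- *(G1) $v$ never vanishes.*
- *(G2) For a stationary spline on $X$, the functions $R$ and $R'$ have no common zero in the interior of $X$.*
- *(G3) No stationary spline on an interval of length in $(0,\pi)$ has $e=0$ at both endpoints, or has $e=0$ at one endpoint and its other endpoint at $\pm1$.*

*Proof.* Each case is a system with more equations than unknowns. The details are in Appendix A. ∎

**Proof of Theorem 4.1, part 1.** Suppose that $c_i=c_j=c$ with $i\ne j$, and let $u\in V$. Moving $(w_i,w_j)$ along $(u,-u)$ leaves $Z$ unchanged. The Hessian is positive semi-definite, so this direction lies in its kernel. The derivative of $\partial_{c_i}L$ in this direction is $u\cdot R'(c)$. Hence $R'(c)=0=R(c)$, which contradicts (G2). ∎

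### 4.3 A Hamiltonian for Critical Points

At a critical point of $L_\lambda$, define
$$H=\ell-e'\cdot R'-(v+\kappa e)\cdot R .$$
Its continuity is an analogue of the Weierstrass–Erdmann corner condition.

**Lemma 4.4.** *The function $H$ is continuous, and between kinks*
$$H'=\partial_x\ell-v'\cdot R .\tag{3}$$
*For every closed interval $J$, taking $e'$ from outside $J$ in the boundary term,*
$$\int_JH=\int_J\ell-2\int_J(v+\kappa e)\cdot R-e'\cdot R\,\Big|_{\partial J}-\lambda\sum_{c_j\in J}|w_j|^2 .\tag{4}$$

*Proof.* We have $e''=-v-\kappa e+\sum_jw_j\delta_{c_j}$. The jump of $H$ at $c$ is $-\sum_{c_j=c}w_j\cdot R'(c)$, which vanishes by (2). Differentiating and using $R''=r-\kappa R$ gives (3). Integrating $e'\cdot R'$ by parts and using (2) gives (4). ∎

The next lemma says that merging kinks cannot create a discontinuity. For global minimizers with scalar outputs, this goes back to Chui et al. (1977) and Dereich et al. (2023). We need it for all critical points.

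**Lemma 4.5.** *Consider critical points of $L_{\lambda_n}$, of any widths, with $0\le\lambda_n\to0$. Suppose that the intervals $J_n\to J$ contain boundedly many kinks, where $J_n=J=X$ is allowed. Along a subsequence:*

- *$Z_n$ converges to a spline $Z$ on $J$, away from finitely many points;*
- *$R_n$ converges in $C^1(X)$ to some $R$ with $R''+\kappa R=r$ on $J$;*
- *at each limit $c$ of kinks interior to $J$, we have $R(c)=0$ and $[Z']_c\cdot R'(c)=0$;*
- *if such a $c$ is the limit of two distinct kinks, then $R'(c)=0$.*

*Proof.* See Appendix B. ∎

A *gap* is the interval between two consecutive kinks, or between a boundary point of $X$ and the nearest kink.

**Proposition 4.6.** *Assume (G1)–(G3). For large $m$, every critical point of $L$ with $m$ distinct kinks satisfies*
$$|e|\le Cm^{-2},\qquad C^{-1}m^{-4}\le|H|\le Cm^{-4}.$$
*Each gap has length at most $C/m$, and any four consecutive gaps have total length at least $1/(Cm)$.*

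*Proof.* See Appendix C. ∎

**Proof of Theorem 4.1, part 2.** By part 1, Proposition 4.6 applies, and it gives $L=O(m^{-4})$. The sharp constant and the density are derived in Appendix D. ∎

**Proof of Theorem 4.2.** From almost every initialization, the flow converges to a second-order critical point of $L_\lambda$. By Lemma 4.5 and (G2), the weights of such points stay bounded as $\lambda\to0$, so Theorem 4.1 applies to their limits. The details are in Appendix E. ∎

## 5 UNDER-FITTING IN REGRESSION

### 5.1 Results

On the circle, let $\psi_0(c)=\int_Xf\phi_c\,dx$ be the correlation between the target and the feature with kink $c$. We say that a continuous target is *trapping* if:

- $\psi_0$ is positive and has exactly two critical points, both non-degenerate;
- the maximizer $x_0$ of $\psi_0$ satisfies $f(x_0)<-5\|f\|$.

The second condition asks for a sharp dip at the place where the neurons first gather. Since $\psi_0''+\psi_0=f$, trapping targets form an open set for the uniform norm.

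**Theorem 5.1.**

1. *On either domain, consider $L_{reg}$, or $L_{class}$ with $k=2$. For a non-empty open set of targets, there is a spline with one kink and positive loss which is realized by a local minimum in $\Theta_m$ for every $m\ge1$.*
2. *Let $f$ be trapping, $m\ge1$ and $\varepsilon>0$. Let $\theta^0\in\Omega_m$ have no kink at the minimizer of $\psi_0$. For all small $\sigma>0$ and all $\lambda\in[0,1]$, the flow (1) for $L_{reg}$ started at $\sigma\theta^0$ eventually keeps every kink within $\varepsilon$ of $x_0$.*
3. *For a non-empty open set of trapping targets and small $\varepsilon$, every network with all its kinks within $\varepsilon$ of $x_0$ has $L_{reg}\ge0.99\cdot\frac12\|f\|^2$.*

*Proof.* See Appendix F. Part 1 uses the duplication mechanism of Fukumizu and Amari (2000). The first phase of part 2 is the alignment described by Maennel et al. (2018) and Boursier and Flammarion (2025). ∎

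Combining Theorems 4.2 and 5.1 gives the following.

**Corollary 5.2 (The binning phenomenon).** *Let $k\ge3$. For almost every target in a non-empty open set on the circle, every large $m$ and $0<\lambda\le\lambda_m$, run (1) from $\sigma\theta^0$, where $\theta^0$ has a density on $\Omega_m$.*

- *For every $\sigma>0$, the classifier almost surely recovers $f$ with root mean square error $O(m^{-2})$.*
- *With probability tending to one as $\sigma\to0$, the regression network never removes more than 1% of the loss of the zero predictor.*

### 5.2 Discussion

The difference is visible in (2). For a non-zero scalar weight, $w_jR'(c_j)=0$ already forces $R'(c_j)=0$. Stacking more neurons at $c_j$ then imposes no new equation, and extra width can be wasted without limit.

For a vector weight, only one component of $R'(c_j)$ must vanish, and the others pull stacked neurons apart. Three bins are the fewest for which such components exist.

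Theorem 5.1 is compatible with mean-field convergence, since it fixes the width before shrinking the initialization.

## 6 CONCLUSION

For generic one-dimensional targets, binning into three or more classes makes every local minimum asymptotically global and spreads the kinks according to an explicit law. Under the square loss, all neurons can instead be trapped near one point. This confirms, for population losses, the explanation proposed by Stewart et al. (2023).

**Practice:** Our analysis attributes the gain to the dimension of the output, and it does not require fine bins. It would be useful to test whether other vector encodings of the label give the same gain, and how $k$ affects the speed at which neurons separate.

**Theory:** The count of equations behind Lemma 4.3 appears not to be specific to one dimension, but the Hamiltonian is. Finding a substitute for higher dimensions or deeper networks is open, as are bounds on $m_0$ and on the training time.

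# Appendix

## A PROOF OF LEMMA 4.3

We use a standard transversality argument. Let $\mathcal F$ be the Banach space of $\pi$-periodic $C^3$ functions.

**Lemma A.1.** *Let $U\subset\mathbb R^M$ be open, and let $\Phi:U\times\mathcal F\to\mathbb R^N$ be $C^1$ with $N>M$. For almost every target, there is no $u\in U$ such that $\Phi(u,f)=0$ and $D_f\Phi(u,f)$ is onto.*

*Proof.* If $D_f\Phi$ is onto, then by density it is onto on the trigonometric polynomials of some degree $n$. This is an open condition. Fix $n$ and all higher Fourier coefficients of $f$. The zeros which satisfy the condition form a $C^1$ manifold, whose dimension is less than the number of free coefficients. Its projection on those coefficients is therefore null. Conclude by Fubini's theorem and a union over $n$. ∎

We apply this lemma to countably many systems.

**Properties of the bins.** Let $n_\tau$ be the density of $\tau\xi$. For $u\in V\setminus\{0\}$,
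$$u\cdot q'(y)=\sum_{l<k}(u_{l+1}-u_l)\,n_\tau(t_l-y)$$
is a non-zero analytic function, because distinct translates of a Gaussian are linearly independent.

Since $(\log(q_k/q_1))'>0$, the vector $\zeta'$ never vanishes. As $y\to\infty$, $\log(q_k/q_1)$ grows quadratically, while $\log(q_2/q_1)$ grows linearly because $k\ge3$. So the curve $\zeta$ is not contained in a line, and $\zeta'\wedge\zeta''\not\equiv0$.

**Proof of (G1).** We have $v=\zeta''(f)f'^2+\zeta'(f)f''+\kappa\zeta(f)$. If $v(x)=0$, then $P(f,f')=0$ and $f''=Q(f,f')$ at $x$, where
$$P(y,p)=|(\zeta''p^2+\kappa\zeta)\wedge\zeta'|^2,\qquad Q(y,p)=-(\zeta''p^2+\kappa\zeta)\cdot\zeta'/|\zeta'|^2 .$$
The function $P$ is analytic and not identically zero. At each of its zeros, some partial derivative $P_1$ of $P$ therefore vanishes with $\nabla P_1\ne0$. The system $P_1(f,f')=0$, $f''=Q(f,f')$ has two equations and one unknown $x$, and its derivative in $f$ is onto. Lemma A.1 applies.

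**An independence property.** For almost every target, no non-zero flat $V$-valued function $\chi$ satisfies $\chi\cdot q'(f)=0$ on an interval.

Indeed, suppose one does. Choose $2d+1$ rational points $x_i$ in the interval with $\chi(x_i)\ne0$. For each $i$ there is $s_i\ge1$ such that
$$\chi(x_i)\cdot q^{(s_i)}(f(x_i))=0\ne\chi(x_i)\cdot q^{(s_i+1)}(f(x_i)).$$
These are $2d+1$ equations in the $2d$ coefficients of $\chi$, and their derivative in $f$ is onto. Lemma A.1 applies.

Now let $\chi_1,\dots,\chi_N$ be linearly independent piecewise flat functions, possibly discontinuous. With $Z$ fixed, the derivative of $(\int r\cdot\chi_i)_i$ in $f$ is
$$\delta f\mapsto\Big(-\int\chi_i\cdot q'(f)\,\delta f\Big)_i .$$
By the independence property it is onto. It remains onto if $\delta f$ must vanish at two given points.

**Proof of (G2).** Write the spline with $n\ge0$ distinct kinks and non-zero weights. Stationarity gives $\int r\cdot\chi=0$ for the following test functions, where $u$ runs over a basis of $V$:

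- the functions $u\phi_{c_i}$;
- the functions $w_i\,\partial_c\phi_{c_i}$;
- on the interval, the functions $u$ and $ux$.

There are as many equations as parameters. Suppose also that $R(c)=R'(c)=0$.

If $c=c_i$, replace $w_i\partial_c\phi_{c_i}$ by all the $u\,\partial_c\phi_{c_i}$. This adds $d-1\ge1$ equations. If $c$ is not a kink, add $u\phi_c$ and $u\,\partial_c\phi_c$. This adds $2d$ equations and one unknown.

In both cases the test functions are linearly independent, as one sees by applying $\partial_x^2+\kappa$. Lemma A.1 applies.

**Proof of (G3).** Suppose that the spline has $n$ interior kinks, with slope jumps $w_i\ne0$. Integration by parts gives $\int r\cdot\chi=0$ for every spline $\chi$ with these kinks, and for $\chi=w_iS'(x-c_i)\mathbf 1_{x>c_i}$. This provides $(d+1)n+2d$ independent test functions.

Parameterize $Z$ by its kinks and its values there, which gives $(d+1)n$ unknowns, together with the following.

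- An endpoint $\alpha$ with $e(\alpha)=0$ adds the single unknown $\alpha$, since $Z(\alpha)=\zeta(f(\alpha))$.
- An endpoint fixed at $\pm1$ adds the $d$ unknowns $Z(\pm1)$.

The endpoints thus add $2$ or $d+1$ unknowns, and both numbers are less than $2d$. Perturbations of $f$ which vanish at the endpoints leave $Z$ unchanged, so the derivative in $f$ is onto. Lemma A.1 applies. ∎

## B PROOF OF LEMMA 4.5

Comparison with the zero network gives $L_{\lambda_n}\le C$. Hence $\int|e_n|\le C$ and $\lambda_n|w_j|\le C\sqrt{\lambda_n}$. As $r_n$ is bounded, so are $R_n$, $R_n'$ and $R_n''$.

Pass to a subsequence along which $R_n$ converges in $C^1$ and the kinks in $J_n$ converge, with a fixed pattern of coincidences. Between consecutive limit positions, $Z_n$ is flat with bounded coefficients, and we may assume that these converge. The limit satisfies $R''+\kappa R=r$, and $R(c)=0$ by (2).

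Fix an interior limit $c$. If the kinks tending to $c$ coincide, then continuity of $Z$ and $[Z']_c\cdot R'(c)=0$ pass to the limit. Otherwise these kinks span an interval $K$ of length $0<g\to0$.

By (2), the derivative of $|R_n|^2$ vanishes at both ends of $K$. By Rolle's theorem, $|R_n'|^2+R_n\cdot R_n''=0$ somewhere in $K$. Thus $R'(c)=0$. It remains to exclude $[Z]_c\ne0$. Suppose that this holds. All sums below run over the kinks in $K$.

**A competitor.** Choose $\bar c\in K$ with $\sum S(c_j-\bar c)S'(c_j-\bar c)=0$. The flat pieces on the two sides of $K$ differ by
$$\sum w_jS(x-c_j)=S(x-\bar c)\sum w_jS'(c_j-\bar c)-S'(x-\bar c)\sum w_jS(c_j-\bar c).$$
The first sum on the right is bounded, and the second tends to $-[Z]_c$. In particular $\max_j|w_j|\to\infty$.

Project $(w_j)_j$ orthogonally on the sequences $\big(uS'(c_j-\bar c)+u'S(c_j-\bar c)\big)_j$ with $u,u'\in V$. This preserves both sums, hence $Z_n$ outside $K$, and it does not increase the penalty.

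We may assume that $(c_j-\bar c)/g\to\xi_j$, where $\sum\xi_j=0$. At the point $\bar c+g\xi$ of $K$, the new network converges uniformly to
$$Z(c^-)+t(\xi)[Z]_c,\qquad t(\xi)=-\frac{\sum\xi_j(\xi-\xi_j)_+}{\sum\xi_j^2}.$$
The proper partial sums of the ordered $\xi_j$ are negative. So $t$ increases strictly from $0$ to $1$.

**The contradiction.** By minimality, $\int_K\ell$ is at most the corresponding integral for the competitor, and is thus $O(g)$. By (3), $H_n$ varies by $O(g)$ on $K$. Evaluating $H_n$ just outside $K$, where the slopes are bounded, shows that
$$\ell(c,e(c^-))=\ell(c,e(c^+))=:H_c,$$
and that $H_n\to H_c$ on $K$. Strict convexity, applied to the competitor, now gives $\limsup g^{-1}\int_K\ell<H_c$.

On the other hand, (2) and (4) give
$$\int_K\ell=\int_KH_n+o(g)+\lambda_n\Big(\sum|w_j|^2-O(\max_j|w_j|)\Big)\ge g\,(H_c-o(1)).$$
This is a contradiction. ∎

## C PROOF OF PROPOSITION 4.6

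Here $\lambda=0$, so $R$ vanishes at both ends of every gap. For a gap $I$, we write $h$ for its length, $E$ for the mean of $\ell$ on $I$, and $B=\sup_I|e|$.

### C.1 A PRIORI BOUNDS

As in Appendix B, the quantities $L$, $\int|e|$, $R$ and $R''$ are bounded. Equation (3) bounds $\int|H'|$, and (4) on $X$ bounds $\int H$. So $|H|\le C$.

On a gap we have $|R|\le Ch^2$, and (4) gives $E\le C+Ch^2(1+E)$. This bounds $E$ for small $h$. For other gaps we use $E\le L/h$. The supremum of a flat function on an interval of length at most $\pi$ is at most $C$ times its mean absolute value. Hence $|e|\le C$ on $X$, and $\ell$ is comparable to $|e|^2$.

On a gap $e''$ is bounded, so $e$ is within $O(h^2)$ of its linear interpolant. Combining this with $R''+\kappa R=r$, (3) and (4), we obtain on every gap with small $h$:
$$B^2\le C(E+h^4),\qquad|R|\le Ch^2B,\qquad|R'|\le ChB,\qquad|H-E|\le C(hB^2+h^2B).\tag{5}$$

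### C.2 FOUR SHORT GAPS FORCE A GOOD FIT

**Lemma C.1.** *If four consecutive gaps have small total length $s$, then $|e|\le Cs^2$ and $|H|\le Cs^4$ on them.*

*Proof.* Denote the gaps by $I_i=[p_{i-1},p_i]$, with mean losses $E_i$. Put $\bar E=\max_iE_i$ and $\rho=s\bar E+s^2\sqrt{\bar E}+s^4$. By (5) and the continuity of $H$, each $E_i$ is at least $\bar E-C\rho$.

We build a competitor $\tilde e$ by changing the values of $Z$ at $p_1,p_2,p_3$. Choose the value at $p_1$ to minimize the loss on $I_1$. The new mean loss on $I_1$ is at most $E_1$, so $|\tilde e|\le C(\sqrt{\bar E}+s^2)$ there. Optimality gives
$$\int_{I_1}S(x-p_0)\,\tilde r\,dx=0 .$$
With $h=|I_1|$, we also have the identity
$$h\,\ell(p_1,\tilde e(p_1))=\int_{I_1}\ell+\int_{I_1}(x-p_0)\big(\partial_x\ell+\tilde r\cdot\tilde e'\big),$$
where $\ell$ is evaluated along $\tilde e$. On $I_1$,
$$\tilde e'=\tilde e'(p_0)+O(h),\qquad|\tilde e'|\le C(h+h^{-1}\sup|\tilde e|),\qquad x-p_0=S(x-p_0)+O(h^3).$$
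So the last integral is $O(h\rho)$, and $\ell(p_1,\tilde e(p_1))\le\bar E+C\rho$.

Treat $p_3$ and $I_4$ symmetrically, and set $\tilde e(p_2)=0$. By convexity and $\ell(x,0)=0$, the new mean losses on $I_2$ and $I_3$ are at most $\bar E/2+C\rho$.

The losses on $I_1$ and $I_4$ have not increased, so minimality gives $\bar E-C\rho\le\bar E/2+C\rho$. For small $s$ this implies $\bar E\le Cs^4$. Conclude by (5). ∎

### C.3 THE HAMILTONIAN CONTROLS THE SPACING

Fix a small $\delta>0$. The constants in this subsection do not depend on $\delta$. A gap is *short* if $h\le\delta$, and a *run* is a maximal string of consecutive short gaps. A short gap is *inner* if it has a short neighbour on each side.

**Lemma C.2.** *Let $I=[c,c']$ be an inner gap of a run with at least four gaps. Then*
$$h^4+B^2\le C|H(c)|,\qquad|H(c')-H(c)|\le Ch\,|H(c)|,$$
*and the same holds with $c$ and $c'$ exchanged.*

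*Proof.* By Lemma C.1, $|e|\le C\delta^2$ on the run. Change coordinates linearly in $V$, with the dual change for $r$ and $R$, so that $A(c)=\mathrm{Id}$. Then $r=(\mathrm{Id}+O(\delta))e$ on the two gaps adjacent to $c$. Let $h_\pm$ be their lengths, and put $e_0=e(c)$ and $F=R'(c)$.

*A lower bound at a kink.* On the right-hand gap,
$$e(c+t)=S'(t)e_0+S(t)e'(c^+)-\int_0^tS(t-s)v(c+s)\,ds,$$
$$0=R(c+h_+)=S(h_+)F+\int_0^{h_+}S(h_+-t)\,r(c+t)\,dt .$$
Solving for the slope gives
$$e'(c^+)=-\frac6{h_+^2}(\mathrm{Id}+O(\delta))F-\frac3{h_+}(\mathrm{Id}+O(\delta))e_0+\frac{h_+}4v_+,$$
where $v_+=v(c)+O(\delta)$. Now $H(c)=\ell(c,e_0)-e'(c^+)\cdot F$. The form $\frac12|e_0|^2+3e_0\cdot G+6|G|^2$ is positive definite in $(e_0,G)$. Taking $G=F/h_+$, and arguing symmetrically on the left, we get for both signs
$$H(c)\ge C^{-1}\Big(|e_0|^2+\frac{|F|^2}{h_\pm^2}\Big)\mp\frac{h_\pm}4\,v_\pm\cdot F,\qquad v_\pm=v(c)+O(\delta).$$

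By symmetry, suppose that $h_+\ge h_-$. If $v_+\cdot F\le0$, use the right-hand inequality. Otherwise $v_-\cdot F\ge-C\delta|F|$, and we use the left-hand one together with Young's inequality. In both cases,
$$H(c)\ge C^{-1}|e_0|^2-C\delta^2\min(h_-,h_+)^4 .\tag{6}$$

*The length of the gap.* Let $T=\max(|H(c)|,|H(c')|)$ and $\eta=\sqrt T/h^2+\delta$. By (6), $|e|\le C\eta h^2$ at both ends of $I$. Suppose that $\eta\le1$. Then on $I$,
$$e(c+t)=\tfrac12t(h-t)\,v(c)+O(\eta h^2),\qquad R(c+t)=-P(t)\,v(c)+O(\eta h^4).$$
Here $P\ge0$ solves $-P''=\frac12t(h-t)$ and vanishes at $0$ and $h$.

By (4) and (G1), the mean of $H$ on $I$ is at least $(C^{-1}-C\eta)h^4$. By (3), $H$ varies by $O(h^5)$ on $I$. Hence
$$\eta^2h^4\ge T\ge(C^{-1}-C\eta)h^4 .$$
So $\eta$ is bounded below by a positive constant. For small $\delta$, this means that $h^4\le CT$.

It follows that $B^2\le CT$. Then (3) and (5) give $|H(c')-H(c)|\le ChT$. For small $\delta$ this implies $T\le2\min(|H(c)|,|H(c')|)$, which completes the proof. ∎

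Consider a run with $n\ge4$ gaps. Some four consecutive gaps have total length $O(1/n)$, so $|H|\le Cn^{-4}$ on them. By Lemma C.2, the values of $|H|$ at the endpoints of inner gaps differ by a factor of at most $\prod(1+Ch)\le C$. Therefore every inner gap of the run satisfies
$$h\le C/n,\qquad|e|\le C/n^2,\qquad|R'|\le C/n^3 .\tag{7}$$

### C.4 NO LONG GAP SURVIVES

Suppose that $m\to\infty$ along a sequence of critical points, each having a gap of length at least some fixed $\varepsilon>0$.

The number of runs is bounded. Along a subsequence, each run has either a bounded number of gaps or a number tending to infinity, and at least one run is of the second kind. Call the inner gaps of such runs *fine*. Only boundedly many gaps are not fine.

Take a maximal string of non-fine gaps which contains the gap of length at least $\varepsilon$. We may assume that it converges to an interval $[\alpha,\beta]$. Each end of the string is either a boundary point of $X$ or adjacent to a fine gap, and at least one end is of the second kind. By Lemma 4.5 and (7), the limit is a stationary spline on $[\alpha,\beta]$.

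At an end adjacent to a fine gap, the limit has $e=0$. To see this, consider the gap of the string at that end, which is the outermost gap of a run.

- If its length stays bounded below, the claim follows from (7).
- If its length tends to zero, then $e\to0$ on it, by Lemma C.1 applied together with three fine gaps. The next gap is longer than $\delta$, and the claim follows again.

If $\beta-\alpha<\pi$, this contradicts (G3). If $\beta-\alpha=\pi$, we obtain a stationary spline on the circle with $R(\alpha)=R'(\alpha)=0$, which contradicts (G2).

Hence the largest gap tends to zero. For large $m$ there is a single run, and (7) holds with $n\ge m$.

### C.5 THE BOUNDARY GAPS

On the interval, two gaps are not inner. Suppose that the gap at $-1$ has $mh\to\infty$ along a sequence. By Lemma C.1 and (7), a subsequence of $h^{-2}e(-1+ht)$ converges to a quadratic $P$ with $P''=-v(-1)$ and $P(1)=0$.

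At both ends of the gap, $R=0$ and $R'=o(h^3)$. So $P$ is orthogonal to affine functions on $[0,1]$, and
$$P=\big(\tfrac12t(1-t)-\tfrac1{12}\big)v(-1).$$
Then $P(1)\ne0$ by (G1), a contradiction. The same argument applies at $+1$.

All gaps therefore have length $O(1/m)$, and Lemma C.1 gives the upper bounds on $|e|$ and $|H|$. Some inner gap has length at least $1/(Cm)$, so Lemma C.2 gives $|H|\ge C^{-1}m^{-4}$ at every kink. This extends to $X$, since $H$ varies by $O(m^{-5})$ on each gap. Lemma C.1 then gives the lower bound for four consecutive gaps. ∎

## D SHARP ASYMPTOTICS

### D.1 THE LIMIT AT SCALE $1/m$

Take a sequence of critical points with $m\to\infty$ distinct kinks, and kinks $x_m\to x_*$ in the interior of $X$. Choose coordinates in which $A(x_*)=\mathrm{Id}$, and write $v=v(x_*)$. Rescale as follows:
$$\hat e(t)=m^2e(x_m+t/m),\qquad\hat R(t)=m^4R(x_m+t/m),\qquad\hat H(t)=m^4H(x_m+t/m).$$

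By Proposition 4.6, (3) and (5), a subsequence has a limit with the following properties.

- The knots form a locally finite set with bounded spacing.
- The function $\hat e$ is bounded, and $\hat e''=-v$ between knots.
- The function $\hat R$ is $C^1$, vanishes at the knots, and satisfies $\hat R''=\hat e$.
- $\hat H=\frac12|\hat e|^2-\hat e'\cdot\hat R'-v\cdot\hat R$ is a non-zero constant.

**The limit is continuous.** Suppose that several kinks merge at a knot $t$. By (5), $\hat R'(t)=0$, so $\hat H=\frac12|\hat e(t^\pm)|^2>0$. Also by (5), the mean of $m^4\ell$ between the extreme merging kinks tends to $\hat H$.

Replace $Z$ between these two kinks by a single flat piece. If $\hat e(t^-)\ne\hat e(t^+)$, the limiting mean becomes strictly less than $\hat H$, which contradicts minimality.

If three or more kinks merge, use instead two flat pieces, with $e=0$ at an intermediate kink. The limiting mean becomes $\hat H/3$, which is again a contradiction.

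So $\hat e$ is continuous, at most two kinks merge at a knot, and $[\hat e']\cdot\hat R'=0$ at every knot.

**The mesh is uniform.** The component of $\hat e$ orthogonal to $v$ is bounded and piecewise affine. It is orthogonal to every hat function, since $\hat R$ vanishes at the knots. Its nodal values thus satisfy
$$h_-e_{j-1}+2(h_-+h_+)e_j+h_+e_{j+1}=0 .$$
So $\sup|e_j|\le\frac12\sup|e_j|$, and this component is zero. Hence $\hat e$ and $\hat R$ are parallel to $v$.

At a knot with $\hat R'\ne0$ we now have $[\hat e']=0$, so $\hat R$ continues across it as the same quartic. A quartic has at most four zeros, so such a knot would lie between two knots with $\hat R'=0$. The quartic would then have two double zeros and a further zero, which is impossible.

Thus $\hat R'=0$ at all knots. On a gap $[0,\hat h]$,
$$\hat R=-\frac{t^2(\hat h-t)^2}{24}\,v,\qquad\hat e=\Big(\frac{t(\hat h-t)}2-\frac{\hat h^2}{12}\Big)v,\qquad\hat H=\frac{|v|^2\hat h^4}{288}.\tag{8}$$
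In particular all gaps have the same length. At each knot, $\hat e=-\hat h^2v/12$ and $[\hat e']=\hat hv$.

**No pair merges.** Suppose that kinks $c<c'$ merge, with $g=c'-c=o(1/m)$. Between them $R''=m^{-2}(\hat e+o(1))$, where $\hat e$ is the value at the limiting knot. So
$$R'(c)=-\tfrac g2m^{-2}(\hat e+o(1)),\qquad R'(c')=\tfrac g2m^{-2}(\hat e+o(1)).$$
Write $\ell(c)$ for $\ell(c,e(c))$. Evaluating $H$ from outside $[c,c']$ gives
$$H(c)+H(c')=\ell(c)+\ell(c')+gm^{-3}\big(|v|^2\hat h^3/24+o(1)\big).$$
On the other hand, (5) and the convexity of $\ell$ give
$$H(c)+H(c')\le\ell(c)+\ell(c')+O(gm^{-4}+g^2m^{-2}).$$
The last error is $o(gm^{-3})$, which is a contradiction.

### D.2 DENSITY AND LOSS

The sequence above was arbitrary. Hence (8) describes all gaps at distance at least $\varepsilon$ from $\partial X$, uniformly up to $o(1)$, for each fixed $\varepsilon>0$.

The functions $\big(\frac{t(h-t)}2-\frac{h^2}{12}\big)^2$ and $\frac{t^2(h-t)^2}{24}$ both have mean $h^4/720$ on $[0,h]$. On such a gap $I=[c,c']$, in the original coordinates,
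$$H=(1+o(1))\frac{\gamma h^4}{288},\qquad\int_I\ell=(1+o(1))\frac{\gamma h^5}{1440}.$$
By (3),
$$H(c')-H(c)=h^5\Big(\frac{v^TA'v}{1440}+\frac{v'^TAv}{720}\Big)+o(m^{-5})=\frac{\gamma'h^5}{1440}+o(m^{-5}).$$
So $\log H-\frac15\log\gamma$ changes by $o(1/m)$ across each gap. Summing over the gaps shows that $mh\gamma^{1/5}=K_m+o(1)$, where $K_m$ is bounded and does not depend on the gap.

By Proposition 4.6, only $O(\varepsilon m)$ gaps lie within $\varepsilon$ of $\partial X$, and they carry loss $O(\varepsilon m^{-4})$. Summing $h\gamma^{1/5}$ over the gaps and letting $\varepsilon\to0$ gives $K_m\to\Gamma$. This proves the convergence of the kink distribution, and
$$L=(1+o(1))\frac{\Gamma^5}{1440\,m^4}.$$

It remains to bound $L_m^*$ from below. The argument is the classical one for free-knot approximation (see Barrow and Smith, 1978).

On an interval of length $h\to0$ near $x$, the best flat fit has $e=O(h^2)$. Its loss is therefore $(1+o(1))\gamma(x)h^5/1440$, uniformly in $x$, by the same quadratic computation. Splines whose loss tends to zero thus have gaps tending to zero. With at most $m+1$ gaps, Jensen's inequality gives
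$$L\ge\frac{1-o(1)}{1440}\sum_I(h\gamma^{1/5})^5\ge(1-o(1))\frac{\Gamma^5}{1440\,(m+1)^4}.\qquad∎$$

## E PROOF OF THEOREM 4.2

We use two published results.

- **Kurdyka (1998).** A gradient trajectory has finite length if it stays in a compact set near which the function is $C^1$ and definable in an o-minimal structure.
- **Lee et al. (2017, Theorem 2).** Let $g$ be a $C^1$ self-map of a manifold, with everywhere invertible differential. The points whose iterates converge to a fixed point where $Dg$ has an eigenvalue of modulus greater than one form a null set.

For $\lambda>0$, the weights $w_j$ stay bounded along the flow. Since $\Delta_j>0$ is conserved, the trajectory stays in a compact subset of $\Omega_m$. For $\lambda=0$, the same holds for bounded trajectories. In both cases the flow exists for all time, because $|\dot\theta|\le C|\theta|$ when $\lambda=0$.

The target is analytic. Locally, $L_\lambda$ therefore agrees with an analytic function on each of the finitely many semianalytic sets defined by an ordering of the kinks. It is thus definable in $\mathbb R_{an}$ near the trajectory, and the trajectory converges.

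The time-one map is $C^1$ with invertible differential, which equals $\exp(-\nabla^2L_\lambda)$ at critical points. So, for almost every initialization, the limit is a second-order critical point. For $\lambda=0$, we conclude by Theorem 4.1.

Now fix $m$ so large that all second-order critical points of $L$ have loss at most $(1+\varepsilon/2)L_m^*$. Consider second-order critical points of $L_{\lambda_n}$ with $0<\lambda_n\to0$.

By Lemma 4.5, a subsequence converges to a stationary spline. By (G2), no two distinct kinks merge. The total weight at each kink is then a bounded jump of slope. By (2), neurons which share a kink have equal weights, so all the $w_j$ are bounded.

A further subsequence converges in $(c,w)$, and its limit is a second-order critical point of $L$. Since $L_m^*>0$, the losses along it are eventually at most $(1+\varepsilon)L_m^*$. As the sequence was arbitrary, $\lambda_m$ exists. ∎

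**The infimum is attained.** On either domain, minimize $L_\lambda$ over $c\in X^m$ and the linear parameters. A minimizer exists by coercivity. Neurons with a kink at $\pm1$ have zero weight and can be dropped. As $\lambda\to0$, the loss tends to $L_m^*$. Lemma 4.5 and Fatou's lemma then give a spline with at most $m$ kinks and loss $L_m^*$.

## F PROOF OF THEOREM 5.1

### F.1 LOCAL MINIMA

In both cases the output is scalar. The pointwise loss is smooth, has positive second derivative, and is minimal at $z^*(x)$. Here $z^*=f$ for regression and $z^*=\zeta\circ f$ for two bins. In the latter case $\zeta$ is a homeomorphism of the line, so we may choose $z^*$ freely.

For $z^*=\phi_0$, the one-neuron network $Z=\phi_0$ has zero loss. Its Hessian in the kink and the linear parameters is a positive definite Gram matrix. By the implicit function theorem, every continuous $z^*$ uniformly close to $\phi_0$ has a unique nearby critical point $Z_0$. It depends continuously on $z^*$, and has a kink $c$ and a weight $w>0$.

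Choose an even $z^*$ with $\sup|z^*-\phi_0|\le\epsilon$, $z^*(0)=-\epsilon$ and $\int|z^*-\phi_0|\le\epsilon^2$. By uniqueness $c=0$. Strong convexity in the linear parameters gives $Z_0(0)=O(\epsilon^2)$. So $r(c)>0$ for small $\epsilon$, and this persists on an open set of targets.

For these targets the loss is positive, $R(c)=R'(c)=0$, and $R''(c)>0$. Hence $R\ge0$ near $c$. Split $w$ into $m$ positive weights at $c$. By convexity, every network $Z$ with nearby parameters satisfies
$$L(Z)-L(Z_0)\ge\int r\,(Z-Z_0)=\sum_jw_jR(c_j)\ge0 .$$

### F.2 GRADIENT FLOW

In this subsection, constants may depend on $f$, $\theta^0$ and $\varepsilon$, but not on $\sigma$ or $\lambda$. Write $|a_j|=\sqrt{\Delta_j}\cosh\eta_j$ and $b_j=\sqrt{\Delta_j}\sinh\eta_j$, where $\Delta_j=\sigma^2\Delta_j^0$. Then $w_j=\frac12\Delta_j\sinh2\eta_j$, and (1) becomes
$$\dot\eta_j=\psi(c_j)-\lambda w_j,\qquad\dot c_j=\tanh(\eta_j)\,\psi'(c_j),\qquad\psi=\psi_0-\sum_iw_iK(\cdot-c_i).$$
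Here $K(c)=\int\phi_0\phi_c$. It satisfies $K'(0)=0$ and $|K''|=|\phi_0-K|\le\frac12$.

Shrink $\varepsilon$ so that $f\le-5\|f\|$ on $W=[x_0-\varepsilon,x_0+\varepsilon]$. Then $\psi_0''=f-\psi_0\le-5\|f\|$ on $W$.

**Alignment.** In the system with $\sigma=0$ we have $\psi=\psi_0>0$, so $\eta_j\to\infty$ and $c_j\to x_0$. By continuous dependence, there is a time $T$ at which every $\eta_j>2$ and every $c_j$ is interior to $W$, for all small $\sigma$ and all $\lambda\in[0,1]$.

Let $t_1$ be the first later time at which some $c_j$ reaches $\partial W$ or some $\eta_j$ reaches $1$. Suppose that $t_1<\infty$.

**The kinks cannot leave.** On $[T,t_1]$ all weights are positive. Since $\int\phi_c=1$ and $L_\lambda$ decreases, for small $\sigma$ we have
$$\sum_iw_i=\int Z\le\sqrt\pi\,\Big(\|f\|+\sqrt{2L_\lambda(\theta(0))}\Big)\le4\|f\| .$$
Hence $\psi''\le-3\|f\|$ on $W$, and
$$\psi'(x_0+\varepsilon)\le-\varepsilon\|f\|,\qquad\psi'(x_0-\varepsilon)\ge\varepsilon\|f\| .$$
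So no kink reaches $\partial W$, and $\psi$ has a unique maximizer $c_*(t)$ in the interior of $W$.

**The weights stay positive.** The parameters are bounded on $[T,t_1]$, so implicit differentiation gives $|\dot c_*|\le C|\dot\theta|$. Also $\int|\dot\theta|^2dt\le L_\lambda(\theta(0))$. The deviations $\varrho_j=c_j-c_*$ satisfy
$$\varrho_j\dot\varrho_j\le-C^{-1}\varrho_j^2+|\varrho_j||\dot c_*|,$$
and therefore $\int_T^{t_1}\varrho_j^2\,dt\le C$.

There is a constant $D$ such that $\eta_i-\eta_j\ge D$ implies $w_i\ge w_j$. In that case
$$\dot\eta_i-\dot\eta_j\le\psi(c_i)-\psi(c_j)\le C(\varrho_i^2+\varrho_j^2).$$
So $\eta_i-\eta_j\le C$ on $[T,t_1]$ for all $i,j$.

If $\eta_j(t_1)=1$, then all weights are $O(\sigma^2)$ at time $t_1$. This gives $\dot\eta_j(t_1)\ge\min\psi_0-O(\sigma^2)>0$, which is impossible at a first hitting time from above. Hence $t_1=\infty$.

### F.3 AN OPEN SET OF HARD TARGETS

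Let $\chi_0\ge0$ be an even smooth bump function which is non-increasing on $[0,\infty)$ and has $\chi_0''(0)<0$. Let $\chi_1\ne0$ be smooth with compact support in $(0,\pi/2)$. On $[-\pi/2,\pi/2]$, set $f=\psi_0''+\psi_0$ with
$$\psi_0(x)=2+\cos2x+\frac{B_0}{\omega^2}\chi_0(\omega x)+\frac{B_1}{\omega^2}\chi_1(x)\sin\omega x,\qquad B_0,B_1>0 .$$
For large $\omega$, the function $\psi_0$ is positive. Its only critical points are a non-degenerate maximum at $0$ and a non-degenerate minimum at $\pi/2$. Uniformly in $x$,
$$f=2-3\cos2x+B_0\chi_0''(\omega x)-B_1\chi_1(x)\sin\omega x+O(1/\omega).$$

As $\omega\to\infty$, the $B_0$ term tends to zero in $L^2$. The $B_1$ term tends weakly to zero, and its squared norm tends to $B_1^2\|\chi_1\|^2/2$.

Choose $B_1$ so that this is more than 99.5% of the limit of $\|f\|^2$. Next choose $B_0$ so that $f(0)<-6\|f\|$ in the limit. Finally take $\omega$ large. Then $f$ is trapping.

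A network with all its kinks near $0$ is flat on an interval containing the support of $\chi_1$. Flat functions form a two-dimensional space, to which the oscillating term is asymptotically orthogonal. The loss of every such network therefore exceeds $0.99\cdot\frac12\|f\|^2$ by a fixed margin. All of these conditions persist on a uniform neighbourhood of $f$. ∎
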